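\documentclass[10pt,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pg}{P_{\rm guess}}

\begin{document}

\title{Constant honest memory suffices at the limit of the bounded-quantum-storage model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the bounded-quantum-storage model honest players need no quantum memory, but in the standard protocols they keep more classical bits than the adversary keeps qubits. Here, we show that their memory need not depend on the adversary's at all, given noiseless communication and a public clock. We give a one-way protocol for oblivious transfer of $\ell$-bit strings with error $\eps$ in which the honest players use $O(k)$ bits of memory and handle $2k$ qubits at a time, where $k=O(\ell+\log 1/\eps)$. It is secure against a receiver who has unlimited classical memory and stores all but $k$ of the transmitted qubits, however many are sent. With BB84 qubits alone, $O(k/(1-\nu))$ bits suffice for any storage rate $\nu<1$. For $\ell=\log 1/\eps$, both the memory and the number of unstored qubits in the first protocol are optimal up to constant factors, among one-way protocols in which the receiver makes his choice at the start.
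\end{abstract}

\maketitle

\section{Introduction}

Oblivious transfer lets Bob learn one of two strings held by Alice, in such a way that he learns nothing about the other and she does not learn which one he took. Every two-party task can be built from it~\cite{kilian}, but quantum communication alone cannot implement it~\cite{lo}. It becomes possible if the adversary's quantum storage is bounded~\cite{dfss,dfrss} or noisy~\cite{wst,kww}.

In these models the protocol contains a waiting time $\Delta t$. A dishonest Bob may compute without restriction before and after it, and may keep any amount of classical data. His quantum data, however, must pass through a storage channel $\cF$. If $n$ qubits were sent and $\cF$ is the identity on $\nu n$ qubits, we speak of bounded storage with \emph{storage rate} $\nu$.

Security was first shown for $\nu<1/4$ with a one-way protocol~\cite{dfrss}, and then for $\nu<1/2$ with an interactive one~\cite{kww}. Mandayam and Wehner~\cite{mw} reached every $\nu<1$ by sending pulses of large dimension, encoded in mutually unbiased bases (MUBs). Dupuis, Fawzi and Wehner~\cite{dfw} later proved security against $n-O(\log^2 n)$ stored qubits with BB84 states. At $\nu=1$ no protocol is secure.

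Mandayam and Wehner contrast their result with classical bounded storage. There, for protocols based on one public random string, the tolerable memory of the adversary is at most quadratic in that of the honest players~\cite{dm}. This comparison counts only the \emph{quantum} memory of the honest players. In all the protocols above they hold $\Omega(n)$ classical bits during the waiting time, so their memory grows at least linearly with the adversary's. Classical protocols with many rounds of streaming even achieve gaps that are up to exponential~\cite{dqw}. We therefore ask how large the quantum gap is when all honest memory is counted.

\subsection{Results}

We show that the gap is unbounded, and that it remains so at the limit of the model. Throughout, communication is noiseless, the honest players can toss coins, and a public clock tells them when each stage of the protocol ends. (An internal clock would cost $O(\log n)$ further bits.) For string length $\ell$ and error $0<\eps<1$ put
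\begin{equation}\label{eq:k}
k=12\,(\ell+\lceil\log 1/\eps\rceil+3).
\end{equation}
For every multiple $n$ of $2k$ we give a one-way protocol for oblivious transfer that sends $n$ qubits and is secure if Bob stores at most
\begin{equation}\label{eq:main}
n-k
\end{equation}
of them. The honest players are finite automata with $O(k)$ bits of memory, \emph{independently of $n$}. Alice prepares pulses of $2k$ qubits in MUBs, and Bob measures each qubit on arrival in a BB84 basis. Security for Bob holds against an unrestricted Alice. Thus we remove the dependence on $n$ from the honest memory and from the loss $O(\log^2 n)$ in~\cite{dfw}, and we need no interaction.

If Alice also uses only BB84 qubits, we obtain every $\nu<1$ with $O(k/(1-\nu))$ bits of memory. For large $n$, both protocols are secure against noisy storage $\cN^{\otimes\nu n}$ whenever $\nu\,Q(\cN)<1$, where $Q$ is the quantum capacity.

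We also prove three lower bounds, stated precisely in Theorem~\ref{thm:lower}. In a one-way protocol where Bob makes his choice at the start, he needs $\log(1/\eps)-5$ bits of memory. For small $\eps$, the loss in~\eqref{eq:main} must be at least $\min\{\ell,\log 1/\eps\}-2$, even with classical interaction after the wait. Finally, if Alice sends BB84 states and remembers her bases, then constant memory forces a loss linear in $n$. Mandayam and Wehner asked whether BB84 qubits can replace their higher-dimensional pulses. With constant memory and remembered bases, they can for each fixed $\nu<1$, but they cannot reach~\eqref{eq:main}.

To our knowledge, honest memory independent of the adversary's storage has not been achieved before. The gaps studied in~\cite{bs} concern the honest users' quantum memory, and~\cite{fgnz} minimizes the number of messages.

\subsection{Techniques}

The usual protocols hash the raw string after the waiting time, so that Bob must compress his state without knowing the hash function. This is why the string has to be remembered. We instead hash \emph{before} the waiting time, with a fixed function that Bob knows. For symbols $z_i$ in a finite field $\F$ we use the checksum
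\begin{equation}\label{eq:g}
g(z_1,\ldots,z_N)=\Bigl(z_1,\ \sum_{i=1}^{N-1}z_iz_{i+1}\Bigr).
\end{equation}
Against classical storage this would be useless, since the adversary could compute the checksum himself. A checksum that is linear over $\F_2$ fails here too. Its values in the two BB84 bases are given by a few Pauli observables, and a few qubits store them all.

The quadratic term changes this. Each symbol acts as the seed of a universal hash of the next one, so a disturbance of any pulse is likely to alter the checksum. We turn this into an uncertainty relation whose constants do not depend on $N$ (Lemma~\ref{lem:gap}). For oblivious transfer we then choose MUBs in which Alice's checksum is a quadratic polynomial in her basis label. Honest Bob stores its coefficients, and evaluates it when the label is announced.

Lemma~\ref{lem:gap} is a spectral gap of the kind found in quantum expanders, which Aharonov et al.~\cite{ahlnsv} used to test large entangled states with constant quantum communication. Its proof is inspired by the region-splitting arguments for expanders and property~(T)~\cite{gg,shalom}. Guessing probabilities were related to entanglement fidelity in~\cite{bcw,dfw}, and the counting of low-weight errors in Section~\ref{sec:wsebob} follows~\cite{dfw}. Uncertainty relations for the whole string give a test of quantum dimension in~\cite{cr}.

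\section{Weak String Erasure}

We begin with weak string erasure (WSE)~\cite{kww,mw}, which shows the idea in its simplest form. Alice obtains a random string $X$ of $r$ symbols, and Bob obtains the symbols in a random set $\cI$. Alice should not learn $\cI$, and a dishonest Bob holding $B'$ should have large min-entropy $H_\infty(X|B')=-\log\pg(X|B')$. Formal definitions are in Appendix~\ref{app:def}. Logarithms are binary.

We describe Bob's storage by one number. Let $F_n(\cF)$ be the largest entanglement fidelity with which $n$ qubits can be sent through $\cF$, using any encoder, any decoder and unlimited classical memory. Recall that a channel on $n$ qubits with Kraus operators $K_j$ has entanglement fidelity $4^{-n}\sum_j|\tr K_j|^2$, and that $\sum_j\|K_j\|_2^2=2^n$.

If $\cF$ stores $q$ qubits, the $K_j$ can be taken to have rank at most $2^q$. Then $|\tr K_j|^2\le 2^q\|K_j\|_2^2$, and so
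\begin{equation}\label{eq:bounded}
F_n(\cF)\le 2^{q-n}.
\end{equation}
For noisy storage we use the exponential strong converse~\cite[Theorem 1]{bt}, see also~\cite{ct}. It says that over any finite-dimensional channel $\cN$, entanglement-generation codes of a fixed rate above $Q(\cN)$ have exponentially small fidelity. Conditioned on Bob's classical memory, his strategy is such a code. Hence, if $\nu Q(\cN)<1$, there is $\delta>0$ with
\begin{equation}\label{eq:noisy}
F_n(\cN^{\otimes\nu n})\le 2^{-\delta n}\quad\text{for all large $n$.}
\end{equation}

\subsection{Protocol}

Here $\F$ is the field with $64$ elements, identified with $\{0,1\}^6$. Alice sends $r$ \emph{trains} of $N$ symbols each, so $n=6rN$. Basis $0$ is the computational basis and basis $1$ is the Hadamard basis.

\medskip\noindent{\bf Protocol 1: WSE with checksums.}
Outputs: $x\in(\F^2)^r$ to Alice, and $(\cI,x_\cI)$ to Bob.
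\begin{enumerate}
\item {\bf Alice:} For each train $j$, picks a random bit $\theta_j$ and sends $N$ random symbols, with every qubit encoded in basis $\theta_j$. She keeps only $\theta_j$ and the checksum $g_j$ of these symbols.
\item {\bf Bob:} For each train $j$, picks a random bit $\tilde\theta_j$ and measures every qubit in that basis. He keeps only $\tilde\theta_j$ and the checksum $\tilde g_j$ of his outcomes.
\item Both parties wait for time $\Delta t$.
\item {\bf Alice:} Picks $x$ uniformly, sends all $\theta_j$ and $m_j=x_j+g_j$, and outputs $x$.
\item {\bf Bob:} Outputs $\cI=\{j:\theta_j=\tilde\theta_j\}$ and $m_j+\tilde g_j$ for $j\in\cI$.
\end{enumerate}

\begin{theorem}\label{thm:wse}
Let $0<\delta\le1$, $N\ge1/\delta$ and $r\ge16/\delta$, and suppose that $F_n(\cF)\le2^{-\delta n}$. Then Protocol~1 implements WSE of $r$ symbols with min-entropy at least $\delta r/32$ and no error. The honest players use $O(r)$ bits of memory, for every $N$.
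\end{theorem}

Correctness is immediate, as $\F$ has characteristic two. To update a checksum one needs only its current value and the previous symbol, which gives the memory bound.

\subsection{Security against dishonest Bob}\label{sec:wsebob}

We first isolate the property of $g$ that we need.

\begin{definition}
A function $f$ on $[d]^N$ is \emph{$\gamma$-self-seeding} if the following holds for every $1\le v\le N$. Whenever $y,y'\in[d]^{N-v+1}$ differ in their first symbol, a uniformly random prefix $p\in[d]^{v-1}$ satisfies
$\Pr[f(p,y)=f(p,y')]\le\gamma$.
\end{definition}

The checksum $g$ is $|\F|^{-1}$-self-seeding. For $v=1$, the first components of the two checksums differ. For $v>1$, the second components differ by $p_{v-1}(y_1-y_1')$ plus a term that does not depend on $p$. This vanishes for exactly one value of $p_{v-1}$.

Now take $L$ MUBs of $\mathbb C^d$, labelled by $\theta$. Let $\ket{x}_\theta$ denote the string $x\in[d]^N$ with \emph{all} $N$ pulses encoded in basis $\theta$. Let $\Pi^\theta_a$ project onto the span of the $\ket{x}_\theta$ with $f(x)=a$, and put
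\begin{equation}
\cP_\theta(K)=\sum_a\Pi_a^\theta K\Pi_a^\theta .
\end{equation}
This is an orthogonal projection for the Hilbert--Schmidt inner product, and it fixes $\id$.

\begin{lemma}[Uncertainty relation for checksums]\label{lem:gap}
If $f$ is $\gamma$-self-seeding and $\theta$ is uniform, then every traceless operator $K$ on $(\mathbb C^d)^{\otimes N}$ satisfies
\begin{equation}
\E_\theta\|\cP_\theta(K)\|_2^2\le\mu\|K\|_2^2,\qquad
\mu=\Bigl(\frac1{\sqrt L}+\sqrt\gamma\Bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Expand $K$ in a product basis of operators whose factors are the identity or traceless. Group the terms by the first pulse on which they are not the identity. This gives an orthogonal sum
\begin{equation}
K=\sum_{v=1}^N\id^{\otimes(v-1)}\otimes K_v,\qquad \tr_vK_v=0,
\end{equation}
where $K_v$ acts on pulses $v,\ldots,N$ and $\tr_v$ traces out pulse $v$. Let $D_v^\theta$ be the result of dephasing pulse $v$ of $K_v$ in basis $\theta$, and let $O_v^\theta=K_v-D_v^\theta$. Then $K=D^\theta+O^\theta$, where
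\[
D^\theta=\sum_v\id^{\otimes(v-1)}\otimes D^\theta_v,\quad
O^\theta=\sum_v\id^{\otimes(v-1)}\otimes O^\theta_v .
\]
Both sums are orthogonal, because $\tr_vD_v^\theta=\tr_vO_v^\theta=0$.

The part $D^\theta$ is small for most $\theta$. Dephasing pulse $v$ in two unbiased bases, one after the other, maps $K_v$ to $(\id/d)\otimes\tr_vK_v=0$. Hence the $D_v^\theta$ for different $\theta$ are mutually orthogonal. Each is an orthogonal projection of $K_v$, so Bessel's inequality gives $\sum_\theta\|D_v^\theta\|_2^2\le\|K_v\|_2^2$. Summing over $v$,
\begin{equation}\label{eq:diag}
\E_\theta\|D^\theta\|_2^2\le\|K\|_2^2/L .
\end{equation}

The part $O^\theta$ is mostly erased by $\cP_\theta$. Write it as a matrix in the basis $\ket{x}_\theta$. Its diagonal vanishes. If $x=(p,y)$ and $x'=(p,y')$ first differ at position $v$, then only the $v$-th term contributes to the entry $(x,x')$. That entry equals the entry $(y,y')$ of $O_v^\theta$, so it does not depend on $p$. The map $\cP_\theta$ keeps it if $f(p,y)=f(p,y')$ and sets it to zero otherwise. For each $(v,y,y')$ it is therefore kept for at most a fraction $\gamma$ of the prefixes, and
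\begin{equation}\label{eq:off}
\|\cP_\theta(O^\theta)\|_2^2\le\gamma\|O^\theta\|_2^2\le\gamma\|K\|_2^2 .
\end{equation}
Finally, $\|\cP_\theta(K)\|_2\le\|D^\theta\|_2+\|\cP_\theta(O^\theta)\|_2$. The claim follows from~\eqref{eq:diag}, \eqref{eq:off} and Minkowski's inequality.
\end{proof}

Next we connect this to Bob's attack. Alice's pulses do not depend on anything he does. Hence his actions up to the end of the waiting time form a single channel $\Lambda$ from the $n$ qubits to a system $B$, which consists of his classical memory and the output of $\cF$.

\begin{lemma}\label{lem:pgm}
Suppose Alice sends a uniformly random vector from an $n$-qubit basis $\Theta$, and $G$ is a function of its label, with projectors $\Pi_a^\theta$ and associated maps $\cP_\theta$. There is a channel $\cR$ from $B$ to $n$ qubits such that the Kraus operators $K_j$ of $\cR\circ\Lambda$ satisfy
\begin{equation}\label{eq:pgm}
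\pg(G|B\Theta)^2\le2^{-n}\sum_j\E_\theta\|\cP_\theta(K_j)\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $\theta$, Bob must distinguish the subnormalized states $\rho_a=2^{-n}\Lambda(\Pi_a^\theta)$. Their sum $\sigma=2^{-n}\Lambda(\id)$ does not depend on $\theta$. On its support define the channel $\cR(Y)=2^{-n}\Lambda^\dagger(\sigma^{-1/2}Y\sigma^{-1/2})$. Barnum and Knill~\cite{bk} showed that the square of the optimal success probability is at most $\sum_a\tr(\rho_a\sigma^{-1/2}\rho_a\sigma^{-1/2})$. This sum equals
\[
2^{-n}\sum_a\tr\bigl[\Pi_a^\theta\,\cR\Lambda(\Pi_a^\theta)\bigr]
=2^{-n}\sum_{j,a}\|\Pi^\theta_aK_j\Pi^\theta_a\|_2^2 .
\]
Average over $\theta$ and use convexity of the square.
\end{proof}

We apply these lemmas to Protocol~1, with $G=(g_1,\ldots,g_r)$. On one train we have $d=64$, $L=2$ and $\gamma=1/64$, so $\mu<0.7<2^{-1/2}$. The map $\mathcal T=\E_\theta\cP_\theta$ on one train is positive semidefinite and fixes $\id$. By Lemma~\ref{lem:gap}, it has norm at most $\mu$ on traceless operators. The trains have independent bases, so the right side of~\eqref{eq:pgm} is $2^{-n}\sum_j\langle K_j,\mathcal T^{\otimes r}K_j\rangle$.

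For an $n$-qubit Pauli operator $W$, let $|W|$ be the number of trains on which it acts nontrivially, and put $p(W)=4^{-n}\sum_j|\tr W^\dagger K_j|^2$. The $p(W)$ sum to one, and we obtain
\begin{equation}
\pg(G|B\Theta)^2\le\sum_Wp(W)\mu^{|W|}.
\end{equation}
Each $p(W)$ is the entanglement fidelity of $\cR\circ\Lambda$ followed by $W^\dagger$, and so is at most $2^{-\delta n}$. At most $2^r4^{\delta n/4}$ operators have $|W|\le\delta r/4$. Since $\delta n/2\ge3r$,
\begin{equation}\label{eq:bb84}
\pg(G|B\Theta)^2\le2^{r-\delta n/2}+2^{-\delta r/8}\le2^{1-\delta r/8}.
\end{equation}
The message $m$ is uniform and independent of $(G,B,\Theta)$, and given $m$, guessing $X$ is the same as guessing $G$. Thus $H_\infty(X|B')\ge\delta r/16-1/2\ge\delta r/32$.

\subsection{Security against dishonest Alice}\label{sec:wsealice}

We use the simulator of~\cite{kww}. It keeps the qubits until Alice announces her bases, measures train $j$ in basis $\theta_j$, and sets $\hat X_j$ to $m_j$ plus the checksum of the outcomes. It then draws $\cI$ independently. Honest Bob measures the trains in $\cI$ in the same bases and discards the rest. His output and Alice's system therefore have exactly the joint state that they have in the simulation. This completes the proof of Theorem~\ref{thm:wse}.

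\section{Oblivious transfer}

In fully randomized oblivious transfer, Alice obtains random strings $S_0,S_1\in\{0,1\}^\ell$, and Bob obtains a random bit $C$ together with $S_C$. Splitting the transmission into $r$ fixed trains cannot give~\eqref{eq:main}, because Bob can measure one train in the right basis with probability $1/2$ and store all the others. We now send a single train, and let Alice decide in secret which half of each pulse belongs to which string.

Let $\F$ have $2^k$ elements. We identify it with $\{0,1\}^k$ through a self-dual basis~\cite{sl}, so that the field trace $\Tr(uv)$ is the inner product of bit strings. A pulse consists of two registers of $k$ qubits. For $\theta,z,w\in\F$ define
\begin{equation}\label{eq:states}
\ket{z,w}_\theta=2^{-k/2}\sum_{t\in\F}(-1)^{\Tr(wt)}\ket{z+\theta t}\ket{t}.
\end{equation}
For each $\theta$ these vectors form an orthonormal basis, which can be prepared with Hadamard and CNOT gates. For $\theta\neq\theta'$, the equation $z+\theta t=z'+\theta't$ has exactly one solution, so all overlaps have modulus $2^{-k}$. We thus have $2^k$ MUBs in dimension $d=4^k$.

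Measuring all qubits of~\eqref{eq:states} in the computational basis gives a pair $(u,v)$ with $u+\theta v=z$. In the Hadamard basis, the amplitude of $(u,v)$ is proportional to $\sum_t(-1)^{\Tr((w+\theta u+v)t)}$, so the outcome satisfies $v+\theta u=w$.

Bob does not know $\theta$ when he measures. However, for strings $u,v\in\F^N$,
\begin{equation}\label{eq:poly}
g(u+\theta v)=(u_1+\theta v_1,\ \alpha_0+\theta\alpha_1+\theta^2\alpha_2),
\end{equation}
where
\begin{gather*}
\alpha_0=\sum_iu_iu_{i+1},\qquad\alpha_2=\sum_iv_iv_{i+1},\\
\alpha_1=\sum_i(u_iv_{i+1}+v_iu_{i+1}).
\end{gather*}
Five field elements therefore determine the checksum for every $\theta$.

\medskip\noindent{\bf Protocol 2: Oblivious transfer.}
Outputs: $(s_0,s_1)$ to Alice, and $(c,y)$ to Bob. Here $n=2kN$.
\begin{enumerate}
\item {\bf Bob:} Picks a random bit $c$.
\item {\bf Alice:} Picks $\theta\in\F$ uniformly. For $i=1,\ldots,N$ she sends $\ket{z_i,w_i}_\theta$ with fresh uniform $z_i,w_i$. She keeps only $\theta$, $x_0=g(z)$ and $x_1=g(w)$.
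\item {\bf Bob:} Measures every qubit in basis $c$. He calls the two halves of the $i$-th outcome $(u_i,v_i)$ if $c=0$, and $(v_i,u_i)$ if $c=1$. He keeps only $c,u_1,v_1,\alpha_0,\alpha_1,\alpha_2$.
\item Both parties wait for time $\Delta t$.
\item {\bf Alice:} Sends $\theta$. She then sends uniformly random binary matrices $R_0,R_1$ with $\ell$ rows, one row at a time, and outputs $s_b=R_bx_b$ for $b=0,1$.
\item {\bf Bob:} Computes $x_c$ from~\eqref{eq:poly}, and outputs $c$ and $y=R_cx_c$.
\end{enumerate}

There is also a version that uses only BB84 qubits.

\medskip\noindent{\bf Protocol 3: Oblivious transfer with BB84 qubits.}
Run steps 1--3 of Protocol~1, except that Bob uses one random basis $c$ for all trains. Alice then sends $\theta_1,\ldots,\theta_r$. Let $x_b$ be the list $(g_1,\ldots,g_r)$ with the entries for which $\theta_j\ne b$ set to zero. Bob knows $x_c$, and the players hash with $R_0,R_1$ as in Protocol~2.

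\begin{theorem}\label{thm:ot}
Let $k$ be given by~\eqref{eq:k}.
\begin{enumerate}
\item[(i)] For every $N\ge1$, Protocol~2 implements $(\ell,\eps)$ oblivious transfer against any storage with $F_n(\cF)\le2^{-k}$, and in particular against $n-k$ stored qubits. The honest players use $O(k)$ bits of memory, of which at most $5k+1$ are kept during the waiting time.
\item[(ii)] Let $0<\delta\le1$ and $r=\lceil8k/\delta\rceil$. For every $N\ge1/\delta$, Protocol~3 implements $(\ell,\eps)$ oblivious transfer against any storage with $F_n(\cF)\le2^{-\delta n}$, and in particular against storage rate $1-\delta$. The honest players use $O(k/\delta)$ bits of memory.
\end{enumerate}
\end{theorem}

By~\eqref{eq:noisy}, both parts cover $\cF=\cN^{\otimes\nu n}$ with $\nu Q(\cN)<1$, for large $n$ and, in (ii), a suitable $\delta$.

The memory bounds hold because each sum needs only the previous pulse, and each matrix row can be applied and forgotten. Honest Bob always obtains $y=s_c$. If $x_0$ and $x_1$ are both nonzero, then $s_0,s_1$ are uniform and independent. In Protocol~2, $\Pr[x_b=0]\le\Pr[z_1=0]=2^{-k}$, and in Protocol~3, $\Pr[x_b=0]\le(1/2+1/128)^r\le2^{-k}$. The correctness error is thus at most $2^{1-k}\le\eps$.

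\subsection{Security against dishonest Alice}

In Protocol~2, the simulator keeps the pulses until $\theta$ arrives and measures them in basis $\theta$. From the outcomes $(z,w)$ it computes $S_0=R_0g(z)$ and $S_1=R_1g(w)$. It then draws $C$ independently.

Honest Bob's output depends on his outcomes only through the values $u_i+\theta v_i$. For $c=0$, the vectors $\ket{u}\ket{v}$ with $u+\theta v=z$ span the same space as the vectors $\ket{z,w}_\theta$ with this $z$. Indeed, the first space contains the second, and both have dimension $2^k$. For $c=1$ the same holds with $w$ in place of $z$. So for either $c$, Bob performs a coarse-graining of the simulator's measurement, and the real and ideal states coincide.

For Protocol~3, the simulator of Section~\ref{sec:wsealice} defines $x_0$ and $x_1$, and the same conclusion holds.

\subsection{Security against dishonest Bob}

In Protocol~2, the function $f(z,w)=(g(z),g(w))$ is $2^{-k}$-self-seeding on the alphabet $\F^2$, since two different pairs differ in $z$ or in $w$. Lemma~\ref{lem:gap} applies with $\mu=4\cdot2^{-k}$. Splitting off the trace of $K_j$, we get
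\[
\E_\theta\|\cP_\theta(K_j)\|_2^2\le2^{-n}|\tr K_j|^2+\mu\|K_j\|_2^2 .
\]
Lemma~\ref{lem:pgm} then gives, for every $N$,
\begin{equation}\label{eq:joint}
\pg(X_0X_1|B\Theta)^2\le F_n(\cF)+4\cdot2^{-k}\le5\cdot2^{-k}.
\end{equation}
In Protocol~3, the pair $(X_0,X_1)$ determines all $r$ checksums, so the final bound in~\eqref{eq:joint} follows from~\eqref{eq:bb84}.

It remains to pass from the pair to one of its members. For classical side information this is min-entropy splitting~\cite{dfrss}. We use the following version, which is proved in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
Let $X_0,X_1$ be bit strings with $\pg(X_0X_1|B)\le P\le1$. Let $R_0,R_1$ be independent uniform binary matrices with $\ell$ rows, and put $S_b=R_bX_b$ and $B'=BR_0R_1$. Then $\rho_{S_0S_1B'}$ is within trace distance $6\cdot2^\ell P^{1/6}$ of the marginal of a state $\sigma_{S_0S_1B'C}$ in which $S_{1-C}$ is uniform and independent of $(S_C,B',C)$.
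\end{lemma}

Applying it with $B\Theta$ in place of $B$, the error is at most $6\cdot5^{1/12}\,2^{\ell-k/12}\le\eps$. This proves Theorem~\ref{thm:ot}.

\section{Lower bounds}

We now show how little room is left. Consider protocols in which Alice sends $n$ qubits, both parties wait, and all further communication is classical. As in Definition~\ref{def:ot}, Bob must be protected against an unrestricted Alice.

\begin{theorem}\label{thm:lower}
Suppose that such a protocol implements $(\ell,\eps)$ oblivious transfer.
\begin{enumerate}
\item[(i)] Let the protocol be one-way. Suppose that honest Bob picks $C$ uniformly at the start, and keeps only $m$ classical bits during the wait. Then $m\ge\log(1/\eps)-5$, even if the adversary has no quantum storage.
\item[(ii)] If $\eps\le10^{-4}$ and the protocol is secure against $n-t$ stored qubits, then $t\ge\min\{\ell,\log1/\eps\}-2$.
\item[(iii)] If in addition to the hypotheses of (ii) we have $\ell\ge2$, and Alice sends BB84 states whose string of bases takes at most $2^m$ values, then $t>n\,2^{-2^m}$.
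\end{enumerate}
\end{theorem}

The condition on the bases in (iii) holds whenever Alice can recall them from $m$ bits of memory. For $\ell=\log1/\eps$, parts (i) and (ii) match Theorem~\ref{thm:ot}(i) up to constant factors.

For (i), Bob performs a noisy joint measurement of the two honest measurements, which gains him too much when they have few outcomes. For (ii) and (iii), he measures $t$ qubits, hopes that this did no harm, and runs Lo's attack~\cite{lo}. The proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

Over a noiseless channel and with a public clock, two finite automata can perform oblivious transfer against a receiver who loses only a constant number of the transmitted qubits. Their size depends on the string length and the error, while the length of the transmission alone determines how large a quantum memory they defeat. The contrast with classical bounded storage drawn in~\cite{mw} thus holds even when every bit of honest memory is counted.

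Two questions remain open. Our checksums are sensitive to a single transmission error, and we do not know how much honest memory is needed over a noisy channel. For BB84 states with remembered bases and fixed $\ell\geq 2$ and $\eps\le10^{-4}$, the memory needed at storage rate $1-\delta$ lies between $\log\log(1/\delta)$ and $O(1/\delta)$, and it would be interesting to find its true growth.

\appendix

\section{Definitions}\label{app:def}

We follow~\cite{kww,mw}. Dishonest Alice is unrestricted and ends with a system $A'$. Dishonest Bob is restricted only by $\cF$ and ends with a system $B'$. Malformed messages are replaced by default values. Closeness refers to the trace distance $\frac12\|\cdot\|_1$.

\begin{definition}
A protocol implements WSE of $r$ symbols with min-entropy $h$ and no error if the following hold.
\begin{enumerate}
\item If both are honest, $X$ is uniform, $\cI$ is an independent uniform subset of $[r]$, and Bob outputs $(\cI,X_\cI)$.
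\item If Alice is honest, $H_\infty(X|B')\ge h$.
\item If Bob is honest, there is a state $\sigma_{A'\hat X\cI}$ with $\cI$ uniform and independent of $(A',\hat X)$, such that the real final state equals $\sigma_{A'\cI\hat X_\cI}$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def:ot}
A protocol with outputs $S_0,S_1\in\{0,1\}^\ell$ for Alice and $(C,Y)$ for Bob implements $(\ell,\eps)$ oblivious transfer if the following hold.
\begin{enumerate}
\item If both are honest, the outputs are $\eps$-close to uniform $(S_0,S_1,C)$ with $Y=S_C$.
\item If Alice is honest, $\rho_{S_0S_1B'}$ is $\eps$-close to the marginal of a state $\sigma_{S_0S_1B'C}$ in which $S_{1-C}$ is uniform and independent of $(S_C,B',C)$.
\item If Bob is honest, there is a state $\sigma_{A'S_0S_1C}$ with $C$ uniform and independent of the rest, such that $\rho_{A'CY}$ is $\eps$-close to $\sigma_{A'CS_C}$.
\end{enumerate}
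\end{definition}

Definition~\ref{def:ot} implies the definition in~\cite{kww,mw}, and theirs implies it with error $2\eps$.

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $\rho_{xy}$ be the subnormalized state of $B$ when $(X_0,X_1)=(x,y)$. Put $\rho^0_x=\sum_y\rho_{xy}$ and $\rho^1_y=\sum_x\rho_{xy}$. For any positive operators $E_{xy}$, the hypothesis gives
\begin{equation}\label{eq:povm}
\sum_{x,y}\tr\rho_{xy}E_{xy}\le P\,\Bigl\|\sum_{x,y}E_{xy}\Bigr\|_\infty .
\end{equation}

For a family of Hermitian operators $\Delta=(\Delta_x)$ indexed by bit strings, define
\[
\|\Delta\|_*=\max\Bigl\{\sum_x\tr Z_x\Delta_x:\ Z_x=Z_x^\dagger,\ \sum_xZ_x^2\le\id\Bigr\}
\]
and $\hat\Delta(u)=\sum_x(-1)^{u\cdot x}\Delta_x$. For uniform $u$,
\begin{equation}\label{eq:fourier}
\E_u\|\hat\Delta(u)\|_1\le\|\Delta\|_* .
\end{equation}
To see this, let $W_u$ be the sign of $\hat\Delta(u)$ and take $Z_x=\E_u(-1)^{u\cdot x}W_u$. Parseval's identity gives $\sum_xZ_x^2=\E_uW_u^2\le\id$. Also, Cauchy--Schwarz and~\eqref{eq:povm} give $\|(\rho_{xy})\|_*\le\sqrt P$.

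\emph{Step 1.} We claim that there are operators $a_x,b_y\ge0$ such that, with $J=\sum_xa_x+\sum_yb_y-\rho_B$,
\begin{equation}\label{eq:ab}
\|\rho^0-a\|_*+\|\rho^1-b\|_*+\tr J_+\le5P^{1/6}.
\end{equation}
Here $J_+$ is the positive part of $J$. The left side is continuous and grows without bound as $a$ or $b$ does, so its minimum is attained.

Write $\tr J_+=\max_{0\le T\le\id}\tr TJ$. The left side is then a maximum, over a compact convex set of triples $(Z,Z',T)$, of a function that is affine in the triple and affine in $(a,b)$. By the minimax theorem~\cite{sion} we may minimize over $a,b\ge0$ first. This gives $-\infty$ unless $Z_x\le T$ and $Z'_y\le T$ for all $x,y$, and in that case it gives
\begin{equation}\label{eq:dual}
\sum_{x,y}\tr\rho_{xy}(Z_x+Z_y'-T).
\end{equation}

To bound~\eqref{eq:dual}, let $\eta=P^{1/6}$ and $V=(T+\eta\id)^{1/2}$. Put $M_x=(V^{-1}Z_xV^{-1})_+$, and define $M'_y$ likewise. Then $0\le M_x\le\id$ and
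\[
\sum_xM_x^2\le\sum_xV^{-1}Z_xV^{-2}Z_xV^{-1}\le\eta^{-2}\id,
\]
and the same holds for $M'_y$. Expanding $(\id-M_x-M'_y)^2\ge0$, and using $M_x^2\le M_x$ and $M_y'^2\le M'_y$, we find $M_x+M_y'-\id\le M_xM_y'+M_y'M_x$. Hence
\[
Z_x+Z'_y-T\le\eta\id+V(M_xM'_y+M'_yM_x)V .
\]
We have $V^2\le2\id$ and $\sum_{x,y}VM_y'M_x^2M_y'V\le2\eta^{-4}\id$. By Cauchy--Schwarz and~\eqref{eq:povm},
\[
\Bigl|\sum_{x,y}\tr\rho_{xy}VM_xM_y'V\Bigr|\le\sqrt2\,\sqrt{2\eta^{-4}P}.
\]
So~\eqref{eq:dual} is at most $\eta+4\eta^{-2}\sqrt P=5P^{1/6}$, which proves~\eqref{eq:ab}.

\emph{Step 2.} For fixed $R_0,R_1$ and outputs $(S_0,S_1)=(s,t)$, define
\begin{align*}
\sigma^0_{st}&=2^{-\ell}\sum_{x:R_0x=s}a_x+4^{-\ell}(-J)_+,\\
\sigma^1_{st}&=2^{-\ell}\sum_{y:R_1y=t}b_y .
\end{align*}
Label these terms by $C=0$ and $C=1$. The first does not depend on $t$ and the second does not depend on $s$. They therefore define a positive operator $\sigma$ with the required independence.

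Let $\Gamma_{st}$ be the real subnormalized state of $B$ minus $\sigma^0_{st}+\sigma^1_{st}$. For $\alpha,\beta\ne0$ its Fourier coefficients are
\begin{align*}
\hat\Gamma(0,0)&=-J_+,\\
\hat\Gamma(\alpha,0)&=(\hat\rho^0-\hat a)(R_0^T\alpha),\\
\hat\Gamma(0,\beta)&=(\hat\rho^1-\hat b)(R_1^T\beta),\\
\hat\Gamma(\alpha,\beta)&=\hat\rho(R_0^T\alpha,R_1^T\beta).
\end{align*}
The vectors $R_0^T\alpha$ and $R_1^T\beta$ are uniform and independent. Fourier inversion gives $\sum_{s,t}\|\Gamma_{st}\|_1\le\sum_{\alpha,\beta}\|\hat\Gamma(\alpha,\beta)\|_1$, where the sum now includes zero. Averaging over the matrices and using~\eqref{eq:fourier} and~\eqref{eq:ab},
\[
\|\rho_{S_0S_1B'}-\sigma_{S_0S_1B'}\|_1\le5\cdot2^\ell P^{1/6}+4^\ell P^{1/2}.
\]
We may assume $6\cdot2^\ell P^{1/6}<1$, since otherwise there is nothing to prove. The right side is then at most $6\cdot2^\ell P^{1/6}$. Normalizing $\sigma$ at most doubles this bound, and the trace distance is half of the norm. \qed

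\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Definition~\ref{def:ot} limits a dishonest Bob in two ways. He guesses the pair $(S_0,S_1)$ with probability at most $2^{-\ell}+\eps$. Also, if he guesses the first bits of $S_0$ and $S_1$ with probabilities $p_0$ and $p_1$, then
\begin{equation}\label{eq:sum}
p_0+p_1\le3/2+2\eps .
\end{equation}

\subsection{Honest memory}

Let $M=2^m$. For each choice $c$, honest Bob performs a measurement with $M$ outcomes before the wait. Afterwards he decodes from the outcome and Alice's message, and obtains $S_c$ with probability at least $1-2\eps$.

Call a guess \emph{blind} if it is made by this decoder from a uniformly random outcome. A blind guess of the first bit of $S_c$ is right with probability at least $1/2-4\eps$. Otherwise Bob could learn $S_{1-c}$ honestly and negate the blind guess, contradicting~\eqref{eq:sum}.

After adding an ancilla, we may assume that the two honest measurements are projective, with projectors $P_y$ and $P'_{y'}$. The operators
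\[
E_{yy'}=\frac{(P_y+P'_{y'})^2}{2M+2}
\]
form a measurement, of a type familiar from the study of incompatibility~\cite{dfk}. Its first marginal is $((M+2)P_y+\id)/(2M+2)$, and the second is analogous. Dishonest Bob performs it, keeps $(y,y')$, and later runs both decoders. Each guess is distributed as an honest one with probability $(M+2)/(2M+2)$, and as a blind one otherwise. Hence
\begin{align*}
p_c&\ge\frac{(M+2)(1-2\eps)+M(1/2-4\eps)}{2M+2}\\
&\ge\frac34+\frac1{4M+4}-3\eps .
\end{align*}
With~\eqref{eq:sum} this gives $\eps\ge1/(16M+16)\ge2^{-m-5}$, proving (i).

\subsection{Unstored qubits}

We first recall why a Bob who keeps all $n$ qubits obtains both strings~\cite{lo}. Purify both honest players, so that each retains a copy of every classical message. Write the final state as $\Psi_0+\Psi_1$ according to the value of $C$. The purified Alice is an allowed adversary, so her reduced operators in the two branches differ by at most $2\eps$ in trace norm. By Uhlmann's theorem and the Powers--St\o rmer inequality, there is a unitary $U$ on Bob's side with $\|U\Psi_0-\Psi_1\|\le\sqrt{2\eps}$.

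Let $\Pi_c$ project onto $Y=S_c$. Correctness gives $\|(\id-\Pi_c)\Psi_c\|\le\sqrt\eps$, and therefore
\[
\|\Pi_1U\Pi_0\Psi_0-U\Psi_0\|\le(2+\sqrt2)\sqrt\eps .
\]
The same holds with $0$ and $1$ exchanged and $U^\dagger$ in place of $U$. Bob runs his part coherently after the wait and measures $C$ and $Y$. He then applies $U$ or $U^\dagger$ and measures $Y$ again. He obtains both strings with probability at least $(1-5\sqrt\eps)^2\ge0.9$.

For (ii), Bob measures $t$ qubits in the computational basis and stores the rest. After the wait he prepares the measured qubits again and runs the attack above. Measuring and preparing in this way is the same as applying a uniformly random $Z$-type Pauli operator, which is the identity with probability $2^{-t}$. Hence $0.9\cdot2^{-t}\le2^{-\ell}+\eps$, and (ii) follows.

For (iii), call two positions equivalent if they have the same basis in each of Alice's possible basis strings. There are at most $2^{2^m}$ classes, so some class has at least $n2^{-2^m}$ positions. If $t\le n2^{-2^m}$, Bob measures $t$ positions of this class in their more likely common basis. With probability at least $1/2$ this is Alice's basis, and the state is unchanged. The attack then yields both strings with overall probability at least $1/2-0.1$. This exceeds $2^{-\ell}+\eps$, a contradiction. \qed

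\end{document}
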